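# A Likelihood-Ratio Proof of the Scandictability Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Merhav and Weissman gave single-letter bounds on the least loss attainable in sequentially scanning and predicting an auto-regressively generated random field. The bounds coincide when the innovations have a maximum-entropy distribution. We derive their theorem from one induction on the number of sites and the inequality $\log r\le r-1$. The proof uses no volume estimates, typical sets, or conditional entropies, and it does not need the smoothness and variance hypotheses of the original statement. It covers real and finite alphabets alike. We then give a self-contained proof of the principal application, the spectral formula for the scandictability of a stationary Gaussian field, without assuming any theorem of Szegő type.

## 1 Introduction

A predictive image coder visits the pixels one by one, guesses each from those already seen, and encodes the error. Since an image has no distinguished order, the coder may choose its route as well as its guesses, and the route may depend on the values it finds. Merhav and Weissman [1] call such a scheme a *scandictor*, and the least attainable expected loss per site the *scandictability*.

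Their main theorem [1, Theorem 9 and Corollary 10] concerns a field that is itself generated by a scandictor from independent innovations. It bounds the scandictability from below in terms of the entropy of the innovations, and from above by their expected loss. For maximum-entropy innovations, it follows that the generating scandictor is asymptotically optimal. From this they deduce the scandictability of every stationary Gaussian field under squared error [1, Theorem 16].

In Section 3 we prove the main theorem by letting the *competing* scandictor generate a field too. When a scandictor is driven by independent noise, the density of its output is the product of the noise densities, evaluated at its own errors. One use of this fact gives the density $p$ of the data. A second use, for the competitor driven by maximum-entropy noise, gives a density $q$ whose logarithm is affine in the competitor's loss. The theorem then follows from $E[q/p]\le 1$. In Section 4 we obtain the Gaussian formula, taking from spectral theory only the existence of the spectral measure.

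We know of two earlier routes to the main theorem. The proof in [1] shows that a smooth scandictor maps arrays to error sequences in a volume-preserving way. It then estimates the volume of the low-loss sequences by Cramér's theorem and compares it with that of a typical set. The shortest earlier proof known to us is that of Cohen, Weissman and Merhav [3, Theorem 2 and Section 4.1]. It combines the invariance of entropy under data-dependent reordering (cf. [2, Proposition 13]) with the chain rule, a maximum-entropy bound for each conditional law, and a concavity argument. That method already gives a bound for every finite set of sites, so we claim no novelty for that feature. The two proofs are compared at the end of Section 3. For the Gaussian formula, [1] relies on the Helson–Lowdenslager theorem [4] and a scan through nested squares, while [3] draws on [1] and on Kolmogorov's entropy-rate formula.

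Our contribution is the shorter route, and its ingredients have precedents. The density $q$ appears in [1, equation (73)], following Merhav and Feder [5]. There it is mixed over a parameter and fed into a redundancy-capacity theorem, to obtain bounds for individual arrays. Comparison with a density proportional to $e^{-s\rho}$ underlies the Shannon lower bound [6], and a similar divergence argument is used for the logarithmic loss in [1, Section 2]. A discrete counterpart of Lemma 1 is the exact likelihood under deterministic unmasking in [7]. In Section 4, the eigenvector argument is an instance of the Berezin–Lieb inequality [8, 9], and the device of exponentiating half of a trigonometric polynomial comes from [4].

Section 2 fixes the notation, Sections 3 and 4 contain the proofs, Section 5 treats finite alphabets, and Section 6 notes what the method leaves open.

## 2 Setting, Notation, and Definitions

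Until Section 5, data and predictions are real and densities are taken w.r.t. Lebesgue measure. Logarithms are natural. If $X$ has density $p$, its entropy is $H(X)=-E\log p(X)$.

### A Scandictors and the Fields They Generate

**Definition 1** *A* scandictor *$(\Psi,F)$ for a set $B$ of $N$ sites consists of measurable maps $\Psi_t:\mathbb R^{t-1}\to B$ and $F_t:\mathbb R^{t-1}\to\mathbb R$, $1\le t\le N$, such that $\Psi_1,\Psi_2(y_1),\dots,\Psi_N(y_1^{N-1})$ exhaust $B$ for every $y_1^{N-1}=(y_1,\dots,y_{N-1})$.*

On an array $x\in\mathbb R^B$, the scandictor reads the value $y_t$ at site $\Psi_t(y_1^{t-1})$ and makes the error
$$z_t(x)=y_t-F_t(y_1^{t-1}),\qquad t=1,\dots,N.$$
It can also write an array. Given innovations $w_1,\dots,w_N$, it successively puts $y_t=w_t+F_t(y_1^{t-1})$ at site $\Psi_t(y_1^{t-1})$. We say that the resulting array $x$ is *generated* by $(\Psi,F)$ from $w_1^N$. By construction,
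$$z_t(x)=w_t,\qquad t=1,\dots,N. \tag{1}$$

### B Loss and Scandictability

Let $\rho:\mathbb R\to[0,\infty)$ be measurable, with $\int e^{-s\rho(z)}dz<\infty$ for all $s>0$.

**Definition 2** *The loss of $(\Psi,F)$ on $x$, and the* scandictability *of a random field $X$ on $B$, are*
$$L_{(\Psi,F)}(x)=\frac1N\sum_{t=1}^N\rho(z_t(x)),\qquad U(\rho,X)=\inf_{(\Psi,F)}EL_{(\Psi,F)}(X).$$

As in [1], for $s,d>0$ we put
$$\lambda(s)=-\log\int e^{-s\rho(z)}dz,\qquad q_s(z)=e^{\lambda(s)-s\rho(z)},\qquad \gamma(d)=\inf_{s>0}\,[sd-\lambda(s)].$$
The $q_s$ are called the *maximum-entropy* densities, although we shall use only that they integrate to one. We let $\gamma^{-1}(a)=\inf\{d>0:\gamma(d)\ge a\}$, which agrees with the ordinary inverse wherever that is defined.

## 3 The Case of Real-Valued Data

### A The Density of a Generated Field

**Lemma 1** *Let $W_1,\dots,W_N$ be independent, with densities $g_1,\dots,g_N$. The field $X$ generated from them by any scandictor has density $\prod_{t=1}^N g_t(z_t(x))$.*

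*Proof:* We use induction on $N$. The first site $b=\Psi_1$ and the first prediction $F_1$ are constants, so $X_b=W_1+F_1$ has density $g_1(x_b-F_1)$. This settles $N=1$.

For $N>1$, fix the first argument of $\Psi_t$ and $F_t$, $t\ge2$, at a value $x_b$. This gives a scandictor for $B\setminus\{b\}$, whose errors are $z_2(x),\dots,z_N(x)$. When $X_b=x_b$, it generates the rest of $X$ from $W_2,\dots,W_N$, which are independent of $X_b$. By Tonelli's theorem and the induction hypothesis, every measurable $\xi\ge0$ therefore satisfies
$$E\xi(X)=\int g_1(x_b-F_1)\left[\int \xi(x)\prod_{t=2}^N g_t(z_t(x))\prod_{j\ne b}dx_j\right]dx_b .$$
Since $x_b-F_1=z_1(x)$, this is the assertion. □

**Corollary 2** *If $X$ is a field on $N$ sites, with density $p$ and finite entropy, then*
$$\frac1N H(X)\le s\,U(\rho,X)-\lambda(s)\qquad\forall s>0. \tag{2}$$

*Proof:* Take any scandictor, and write $L$ for its loss. By Lemma 1 with $g_t=q_s$, the function
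$$q(x)=\prod_{t=1}^N q_s(z_t(x))=e^{N[\lambda(s)-sL(x)]}$$
is a probability density. Hence
$$E\,\frac{q(X)}{p(X)}=\int_{\{p>0\}}q(x)\,dx\le1. \tag{3}$$
If $EL(X)<\infty$, then (3) and $\log r\le r-1$ give $N[\lambda(s)-sEL(X)]+H(X)\le0$. The same inequality is trivial if $EL(X)=\infty$. Taking the infimum over scandictors yields (2). □

### B The Main Theorem

**Theorem 3** *Let $B_n$ be finite sets with $N_n=|B_n|\to\infty$. Let $W_1,W_2,\dots$ be independent, with densities $f_1,f_2,\dots$ and finite entropies. Suppose that, for some random variable $W_*$ with a density,*
$$\frac1{N_n}\sum_{t=1}^{N_n}H(W_t)\to H(W_*),\qquad \frac1{N_n}\sum_{t=1}^{N_n}E\rho(W_t)\to E\rho(W_*). \tag{4}$$
*Let $X(B_n)$ be generated from $W_1,\dots,W_{N_n}$ by an arbitrary scandictor $(\Psi^{(n)},F^{(n)})$ for $B_n$, and put $U_n=U(\rho,X(B_n))$. Then*
$$\gamma^{-1}(H(W_*))\le\liminf_{n\to\infty}U_n\le\limsup_{n\to\infty}U_n\le E\rho(W_*). \tag{5}$$
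*If $W_*$ has density $q_s$ for some $s>0$, then $U_n\to E\rho(W_*)$. Both conclusions remain true if the infimum defining $U_n$ is restricted to any class containing $(\Psi^{(n)},F^{(n)})$.*

Theorem 9 and Corollary 10 of [1] are obtained by choosing the class of scandictors with continuously differentiable predictors. They also assume that $\operatorname{Var}(\log f_t(W_t))$ is bounded, which is stronger than finiteness of the entropies.

*Proof of Theorem 3:* By (1), the generating scandictor has loss $\frac1{N_n}\sum_t\rho(W_t)$. This gives the upper bound, for any class containing that scandictor. Restricting the class can only increase the infimum, so it remains to bound $\underline U=\liminf U_n$ from below in the unrestricted case.

By Lemma 1 and (1), the density $p$ of $X(B_n)$ satisfies
$$p(X(B_n))=\prod_{t=1}^{N_n}f_t(W_t), \tag{6}$$
so that $H(X(B_n))=\sum_tH(W_t)$. Taking lower limits in (2), we get
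$$H(W_*)\le s\,\underline U-\lambda(s)\qquad\forall s>0. \tag{7}$$
Thus $\gamma(d)\ge H(W_*)$ for every $d>\underline U$, which proves the lower bound in (5). If $W_*$ has density $q_s$, then $H(W_*)=sE\rho(W_*)-\lambda(s)$, and (7) reads $E\rho(W_*)\le\underline U$. □

Inequality (3) also gives the high-probability converse of [1, equation (62)].

**Corollary 4** *In the setting of Theorem 3, suppose that $\operatorname{Var}(\log f_t(W_t))\le C<\infty$ for all $t$. If $0<d<\gamma^{-1}(H(W_*))$, then*
$$\sup_{(\Psi,F)}\Pr\{L_{(\Psi,F)}(X(B_n))\le d\}\to0 .$$

*Proof:* Since $\gamma(d)<H(W_*)$, there are $s,\delta>0$ such that $a=sd-\lambda(s)+\delta<H(W_*)$. Put $I_n=-\frac1{N_n}\sum_t\log f_t(W_t)$. By (6), the ratio in (3) equals $e^{N_n[\lambda(s)-sL+I_n]}$, which is at least $e^{N_n\delta}$ when $L\le d$ and $I_n\ge a$. By Markov's inequality,
$$\Pr\{L\le d\}\le e^{-N_n\delta}+\Pr\{I_n<a\}.$$
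The right side does not depend on the competing scandictor. It tends to zero by Chebyshev's inequality, because $EI_n\to H(W_*)>a$ and $\operatorname{Var}(I_n)\le C/N_n$. □

*Remark:* Let $Y_t$ be the $t$-th value read by the competitor. Written out for the present problem, the method of [3] is the chain
$$\sum_tH(W_t)=H(X)=H(Y_1^N)=\sum_tH(Y_t|Y_1^{t-1})\le\sum_tE\,\gamma\big(E[\rho(z_t(X))|Y_1^{t-1}]\big)\le N\gamma(EL).$$
Its first two steps require the invariance of entropy under data-dependent reordering, and Lemma 1 takes the place of that result. The other three require the chain rule, the extremal property of $q_s$ for each conditional law, and the concavity of $\gamma$. Here all three are replaced by one use of $\log r\le r-1$. The chain also bounds only the expected loss, whereas (3) gives Corollary 4 as well.

## 4 Scandictability of the Stationary Gaussian Field

Let $X=\{X_j\}_{j\in\mathbb Z^m}$ be a real stationary Gaussian field, let $X(B)$ be its restriction to $B$, and let $\rho(z)=z^2$. Subtracting the mean from both data and predictions, we may assume that $EX_j=0$.

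Let $\nu$ be the uniform probability measure on the torus $(\mathbb R/2\pi\mathbb Z)^m$, and put $\chi_j(\theta)=e^{i\langle j,\theta\rangle}$. The spectral measure is the finite measure $\mu$ for which $EX_jX_k=\int\chi_{j-k}\,d\mu$. Thus, for finite sums with complex coefficients,
$$E\Big|\sum_ja_jX_j\Big|^2=\int\Big|\sum_ja_j\chi_j\Big|^2d\mu. \tag{8}$$
Write $d\mu=f\,d\nu+d\mu_{\rm sing}$ for its Lebesgue decomposition, and set
$$\sigma^2=\exp\int\log f\,d\nu ,$$
with $\sigma^2=0$ when the integral is $-\infty$.

A *half plane* is a set $S\subseteq\mathbb Z^m$, closed under addition, with $S\cup(-S)=\mathbb Z^m$ and $S\cap(-S)=\{0\}$. It orders the lattice totally: $j\le k$ if $k-j\in S$. The past of the origin, $\Pi=(-S)\setminus\{0\}$, is closed under addition, and the sets $\Pi,\{0\},-\Pi$ partition $\mathbb Z^m$.

**Theorem 5** *(a) For every finite nonempty $B\subset\mathbb Z^m$, $U(\rho,X(B))\ge\sigma^2$.*

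*(b) Let $B_n$ be boxes all of whose edge lengths tend to infinity, and fix a half plane. Let $M_n$ be the expected loss when $B_n$ is scanned in the corresponding order with the best linear predictor. Then $\limsup M_n\le\sigma^2$.*

*Consequently, $\lim U(\rho,X(B_n))=\lim M_n=\sigma^2$.*

For squares in $\mathbb Z^2$ this gives [1, Theorem 16], together with the optimality of every half-plane scan. Part (a) will follow from Corollary 2 and a bound on a determinant. For part (b), we approximate a prediction-error filter whose squared gain is proportional to $1/f$.

*Proof of (a):* We may assume that $\sigma^2>0$, so that $\log f$ is integrable. Let $N=|B|$, and let $v_1,\dots,v_N$ be real orthonormal eigenvectors of the covariance matrix $K$ of $X(B)$, with eigenvalues $\kappa_1,\dots,\kappa_N$. Put
$$\phi_k=\Big|\sum_{j\in B}v_k(j)\chi_j\Big|^2 .$$
Orthonormality of the $\chi_j$ gives $\int\phi_k\,d\nu=1$. Orthonormality of the basis $\{v_k\}$ gives $\sum_k\phi_k=\sum_{j\in B}|\chi_j|^2=N$ at every point. By (8) and Jensen's inequality,
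$$\kappa_k=\int\phi_k\,d\mu\ge\int\phi_kf\,d\nu\ge\exp\int\phi_k\log f\,d\nu .$$
Multiplying over $k$ gives $\det K\ge\sigma^{2N}>0$. Hence $X(B)$ has a density, with entropy
$$\tfrac12\log\big[(2\pi e)^N\det K\big]\ge\tfrac N2\log(2\pi e\sigma^2).$$
Now apply (2) with $s=1/(2\sigma^2)$, for which $-\lambda(s)=\frac12\log(2\pi\sigma^2)$. It gives $\frac12\le U(\rho,X(B))/(2\sigma^2)$, as required. □

*Proof of (b):* Put $M=\limsup M_n$. Consider a polynomial $P=1+\sum_{j\in J}a_j\chi_j$ with $J\subset\Pi$ finite. Predict $X_k$ by $-\operatorname{Re}\sum_{j\in J}a_jX_{k+j}$ if $k+J\subseteq B_n$, and by $0$ otherwise. This uses only sites already visited. At sites of the first kind, the mean squared error is at most $\int|P|^2d\mu$, by (8). The other sites form a vanishing fraction of $B_n$ and cost $EX_0^2$ each. Therefore
$$M\le\int|P|^2d\mu. \tag{9}$$

We deduce that, for every bounded real Borel function $u$,
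$$M\exp\int u\,d\nu\le\int e^u\,d\mu. \tag{10}$$
If $u$ is a real trigonometric polynomial, then $u=c+h+\bar h$, where $c=\int u\,d\nu$ and $h$ collects the terms with frequencies in $\Pi$. Since $\Pi$ is closed under addition, (9) applies to $P=(1+h/r)^r$ for every integer $r\ge1$. As $r\to\infty$, $|P|^2$ tends uniformly to $|e^h|^2=e^{u-c}$, and (10) follows.

A general $u$ is the $(\mu+\nu)$-a.e. limit of a uniformly bounded sequence of real trigonometric polynomials. Indeed, approximate $u$ in $L^1(\mu+\nu)$ by continuous functions truncated at $\pm\sup|u|$, approximate these uniformly by Weierstrass' theorem, and pass to a subsequence. So (10) holds in general, by dominated convergence.

Finally, let $Z$ be a Borel set with $\nu(Z)=0$ that carries $\mu_{\rm sing}$. For $\varepsilon>0$, define a bounded function $u$ by
$$e^u=\varepsilon+\frac{\mathbf 1_{Z^c}}{f+\varepsilon}.$$
Then $\int e^ud\mu\le\varepsilon EX_0^2+1$, and $u\ge-\log(f+\varepsilon)$ holds $\nu$-a.e. Thus (10) gives
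$$M\le(1+\varepsilon EX_0^2)\exp\int\log(f+\varepsilon)\,d\nu .$$
As $\varepsilon\searrow0$, the right side tends to $\sigma^2$ by monotone convergence, since $\log(f+1)$ is integrable. This includes the case $\sigma^2=0$. □

## 5 The Case of a Finite Alphabet

Let the data and predictions take values in a finite group $(A,+)$, with $a-b$ standing for $a+(-b)$. Replace Lebesgue measure by counting measure, so that densities become probability mass functions.

Apart from Tonelli's theorem, the only property of Lebesgue measure used in Section 3 is that $W_1+F_1$ has density $g_1(\,\cdot-F_1)$. Counting measure has this property as well. Hence Lemma 1, Theorem 3, and Corollaries 2 and 4 hold with the same proofs.

On a finite alphabet, entropy and expected loss are continuous functions of the distribution. So (4) holds whenever $W_t$ converges in distribution to $W_*$, and we recover Theorem 18 and Corollary 19 of [1].

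## 6 Future Directions

Two questions raised in [1] lie beyond this argument.

1. *Other innovations.* For a given scandictor, the slack in the proof of (2) is exactly $D(p\|q)/N$. The bound is therefore tight only when the data are close, in normalized divergence, to a field generated from maximum-entropy noise. Otherwise it does not identify the optimal scan.

2. *Non-difference losses.* Translation invariance makes the normalizing constant of $e^{-s\rho(y-F)}$ independent of the prediction $F$. For a general loss this constant varies with $F$, and $\log q$ is no longer an affine function of the loss.
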